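# Optimizing from Comparisons with a Linear Optimization Oracle: The Price of Ordinal Feedback Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner wants to minimize an unknown linear cost over a large action set in $\mathbb R^d$. It may ask which of two actions is cheaper, and it may call an oracle that minimizes any *known* linear function over the set. Few comparisons are known to suffice, but the existing general algorithms enumerate the actions or need a stronger oracle. We determine the cost of working with the optimization oracle alone, up to one factor $\log d$ in the exponent. For every compact action set, our algorithm finds an $\epsilon$-optimal action with $\mathrm{poly}(d,\log\frac1\epsilon)$ comparisons and $(1/\epsilon)^{O(\log^2(d\log(1/\epsilon)))}$ oracle calls and time. It also handles noisy preferences with an unknown link function. Conversely, $(1/\epsilon)^{\Omega(\log d)}$ queries are necessary for $2^{-d^{1/5}}\le\epsilon\le10^{-6}$. In particular, combinatorial problems with polynomially bounded integer weights can be solved exactly in quasi-polynomial time, and quasi-polynomially many queries are needed even when every weight is 0 or 1.

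## 1 Introduction

We consider the task of finding the best action under an unknown linear cost when the feedback consists of pairwise preferences. Such feedback is common in recommendation and in learning from human feedback, since people rank two options more reliably than they score one. The actions may be plans, policies or subsets, and there are usually too many to list. The standard way to access such a set in learning theory is a *linear optimization oracle*, which returns the best action for a cost vector chosen by the learner.

With numerical feedback this oracle is enough. The learner computes a basis of the action set [3], observes the costs of the basis actions, solves a linear system and calls the oracle once more. Comparisons break this plan because they do not identify the cost vector. For example, let the learner know the actions $(0,0)$, $(1,0)$ and $(0,1)$, and let their order reveal that $0<w_1<w_2$. The action $(3,-1)$ beats all three exactly when $w_2>3w_1$, which the order does not decide. One more comparison would decide it, but the learner must first make the oracle produce that action. In high dimension, there may be exponentially many directions in which such an action could lie.

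Cohen-Addad et al. [7] recently studied optimization from comparisons, building on the inference dimension of Kane, Lovett, Moran and Zhang [12]. They show that $\widetilde O(d^2)$ comparisons find the optimum over any subset of $\{0,1\}^d$, and that $O(dB\log(dB))$ suffice for integer weights bounded by $B$. For a general set, these algorithms take time polynomial in the number of actions. A third algorithm needs a certification oracle that has to be designed separately for each family. They ask whether their approach can be made efficient for families that come with an optimization oracle and a sampling oracle [7, Section 2.2]. This leads to our question:

*How much computation does it take to find a good action from comparisons, when the action set is accessible only through linear optimization?*

The answer is quasi-polynomial. Our contributions are as follows.

- We give an algorithm for arbitrary compact action sets. It finds an $\epsilon$-optimal action with $\mathrm{poly}(d,\log\frac1\epsilon)$ comparisons. For $\epsilon\ge2^{-d}$ it uses $(1/\epsilon)^{O(\log^2d)}$ oracle calls and time. To our knowledge, no bound subexponential in $d$ was known for general sets, even at a fixed small accuracy.
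- The algorithm tolerates wrong answers on nearly tied pairs. It therefore applies to linear dueling bandits with an unknown link function.
- We prove that $(1/\epsilon)^{\Omega(\log d)}$ queries are necessary, even if membership tests and uniform samples are also available.
- For exact optimization over subsets of $\{0,1\}^d$ with integer weights bounded by $B\le2^{d^{1/5}}$, the complexity lies between $(dB)^{\Omega(\log d)}$ and $(dB)^{O(\log^2d)}$. So these oracles do not yield even a pseudo-polynomial algorithm.

Section 2 defines the model and Section 3 collects basic tools. Section 4 constructs the cost vectors that we send to the oracle, and Section 5 builds the algorithm from them. Section 6 gives the lower bound. Sections 7 and 8 discuss related work and conclude. The appendix contains the proofs.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\theta(x)=\langle\theta,x\rangle$. The Euclidean norm is $\|x\|$, and $\|x\|_W=\sqrt{x^\top Wx}$ for a positive definite matrix $W$. The symbols $\log$ and $\ln$ denote the binary and natural logarithms. For $f\in\mathbb R^m$ we set $f_0=0$ and $\mathrm{TV}(f)=\sum_{i=1}^m|f_i-f_{i-1}|$.

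### 2.2 Model

An instance consists of a nonempty compact set $X\subset\mathbb R^d$ and an unknown vector $w\in\mathbb R^d$. The *gap* of an action $x\in X$ is

$$t(x)=\frac{w(x)-\min_Xw}{\max_Xw-\min_Xw}\in[0,1],$$

with $t=0$ if $w$ is constant on $X$. An action is *$\epsilon$-optimal* if $t(x)\le\epsilon$. The learner has two kinds of queries.

- **Optimization.** For any $\theta\in\mathbb R^d$, the call $\mathrm{Opt}(\theta)$ returns a minimizer of $\theta$ over $X$.
- **Comparison with tolerance $\delta$.** Given $x,y\in X$, the answer names one of the two. If it names $x$, then $t(x)\le t(y)+\delta$. Subject to this rule, the answers may be adversarial.

Running time counts real arithmetic operations and random draws. In the lower bound, the learner receives exact comparisons that also report ties.

### 2.3 Design Challenges and Solution Strategies

Two familiar strategies run into difficulty.

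- **Elimination.** The sieve of [7, 12] sorts a random sample and discards every action that the order proves to be no better. It must then sample from the surviving actions. These may be exponentially rare and are not described by a linear objective.
- **Fit, then optimize.** The learner can choose a cost vector consistent with the comparisons and call the oracle. If the oracle returns the best action already known, nothing is learned, although another consistent vector may have a much better optimum.

We repair the second strategy by randomization. We construct a random cost vector that, with inverse quasi-polynomial probability, is positive on all known actions and nonpositive on the unknown optimum. The oracle is then forced to return something new. We use sampling only on the explicit set of oracle answers, where it is easy.

## 3 Spanners and Sorted Lists

Throughout Sections 3–5, fix $\epsilon\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Put

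$$p=\lceil C_0(d+1)\log(1/\epsilon)\rceil,\qquad\text{and assume}\qquad\delta\le\epsilon p^{-32}.$$

We have not tried to optimize the powers of $p$.

### 3.1 Normalizing the Action Set

Append a coordinate equal to 1 to every action, so that $t$ becomes linear. Let $D\le d+1$ be the dimension of the span of the actions. This span can be found with $O(d^2)$ oracle calls. Minimize and maximize each vector in a basis of the orthogonal complement of the actions found so far. If some value is nonzero, add that action and repeat. (A determinant version of this step, for paths in a network, appears in [17, Section 6.2].) We then apply the following result inside the span.

**Proposition 1 (Awerbuch and Kleinberg [3]).** *Let a compact set span $\mathbb R^D$. In polynomial time and with $O(D^2\log(2D))$ linear optimization calls, one can find $D$ of its elements such that every element is a linear combination of them with coefficients in $[-2,2]$.*

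Use these elements as the coordinate basis. A linear function of the new coordinates is an affine function of the old ones, so the oracle can still minimize it. From now on,

$$\{e_1,\dots,e_D\}\subseteq X\subseteq[-2,2]^D,$$

and $t$ is a vector in $\mathbb R^D$. We fix an optimal action $x^*$, so $t(x^*)=0$.

### 3.2 Sorted Lists and Their Differences

The learner maintains a list $S=(x_1,\dots,x_m)$ of actions, with repetitions allowed, that contains $e_1,\dots,e_D$. New entries are placed by binary insertion. Binary search ends only after comparing the new entry with each of its neighbors. Hence the list always satisfies

$$t(x_i)\le t(x_{i+1})+\delta\qquad(i<m).\tag{1}$$

We call such a list *sorted*. Insertions never change the relative order of old entries.

We use the following form of the elliptical potential lemma [1, 8] twice.

**Lemma 2.** *Let $\Delta_1,\dots,\Delta_k$ be differences of points of $X$, with $k\le p^6$, and let $W_a=\epsilon^2I+\sum_{b<a}\Delta_b\Delta_b^\top$. If $\alpha\in(0,1]$ and $\|\Delta_a\|^2_{W_a^{-1}}\ge\alpha$ for all $a\in[k]$, then $k\alpha<p^2$.*

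The proof is in Appendix A.1.

## 4 Random Probes: From an Order to a Cost Vector

### 4.1 Design Intuitions

Suppose that every listed action has gap above $\epsilon$. Along the list, the gaps increase within $(\epsilon,1]$. Up to a factor $1+\eta$ they form a staircase with about $\eta^{-1}\log(1/\epsilon)$ steps, and we can afford to guess where the steps are.

A linear function fitted to the correct staircase is close to $t$ on the list, but it may be far from $t$ at $x^*$. We therefore add Gaussian noise before fitting. If the noise hides the rounding error, the fitted function behaves, with noticeable probability, like a symmetric perturbation of $t$. Such a perturbation is nonpositive at $x^*$ half of the time, wherever $x^*$ lies.

The noise must be small at every position of the list and still hide an error of bounded variation. Independent noise at each position cannot do both. We attach the noise to dyadic intervals instead, as in the binary tree mechanism for private counting [5, 9].

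### 4.2 Design Details

Let the list have length $m\le p^{15}$, and put

$$\ell=\lceil15\log p\rceil+1,\qquad\eta=\frac1{8\ell},\qquad\sigma=\frac1{10\ell},\qquad J=\lceil\log_{1+\eta}(1/\epsilon)\rceil.$$

Then $m<2^\ell$ and $J=O(\ell\log(1/\epsilon))$.

A dyadic interval has the form $(i2^j,(i+1)2^j]$ with integers $i,j\ge0$. Let $A$ be the matrix with one row for each dyadic interval $(a,b]\subseteq(0,m]$, defined by

$$(Af)_{(a,b]}=f_b-f_a\qquad(f\in\mathbb R^m,\ f_0=0).$$

> **Algorithm 1: Probe$(S)$**
>
> 1. Draw $n_1,\dots,n_J$ independently and uniformly from $\{0,\dots,m\}$.
> 2. Set $s_i=\epsilon(1+\eta)^{|\{j\,:\,n_j<i\}|}$ for $i\in[m]$.
> 3. Draw a standard Gaussian vector $g$ indexed by the rows of $A$.
> 4. Return the $\theta\in\mathbb R^D$ that minimizes $\big\|A\big(\theta(x_i)/s_i-1\big)_{i\in[m]}-\sigma g\big\|$.

### 4.3 Analysis

**Definition 3.** A vector $\theta$ is *faithful* on $S$ if it has the following three properties.

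- **(F1)** $\frac23t(x_i)\le\theta(x_i)\le\frac43t(x_i)$ for all $i\in[m]$.
- **(F2)** For all $1\le i_0\le i_1\le\dots\le i_k\le m$,
$$\sum_{a=1}^k\big(\theta(x_{i_a})-\theta(x_{i_{a-1}})\big)^2\le9D\,t(x_{i_k})^2.$$
- **(F3)** $\theta(x^*)\le0$.

Since $S$ contains the basis, (F1) implies $\|\theta\|^2\le2D$.

**Theorem 4.** *Let $S$ be a sorted list of length at most $p^{15}$ that contains the basis, and suppose that all its entries have gap above $\epsilon$. Then $\mathrm{Probe}(S)$ is faithful on $S$ with probability at least $e^{-12J\ell}$.*

*Proof.* Guessing the staircase costs a factor $2^{-J\ell}$ in probability, and hiding its rounding error costs a factor $e^{-O(J\ell)}$. Appendix A.2 gives the argument. ∎

## 5 The Sort-and-Probe Algorithm

### 5.1 Design Intuitions

In each round we draw enough probes that one of them is faithful, and we call the oracle on all of them. A faithful probe is nonpositive on its own answer, while it is positive and has small quadratic variation on the actions seen earlier. Lemma 2 will show that this can happen in only polynomially many rounds.

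The learner cannot tell which probe is faithful. It also cannot insert every answer, because the next round would then face a much longer list. It therefore inserts a small subset that represents all the answers.

### 5.2 Compressing the Answers

For a list $C=(c_1,\dots,c_k)$, let

$$W_i(C)=\epsilon^2I+\sum_{j<i}(c_{j+1}-c_j)(c_{j+1}-c_j)^\top.$$

We say that $C$ *covers* $y$ if, for some $i$,

$$\|y-c_i\|_{W_i(C)^{-1}}\le p^{-2}.\tag{2}$$

In that case $c_i$ is a *proxy* for $y$. Checking (2) takes no comparisons.

To *thin* a list, keep its first entry and scan the others in order. Keep an entry $y$ exactly when (2) fails for the most recently kept entry $c_i$. The kept entries form a list that covers the original one.

**Lemma 5.** *Thinning keeps at most $p^6$ entries. Moreover, let $Y\subseteq X$ with $1\le|Y|\le2^{p^2}$, and draw $p^9$ points independently and uniformly from $Y$. With probability at least $1-2^{-p}$, thinning any ordering of the sample gives a list that covers at least half of $Y$.*

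The proof, in Appendix A.3, is a sample compression argument in the manner of [6, 12].

### 5.3 Design Details

Let $Q=\lceil pe^{12J\ell}\rceil$. Then $\log Q=O(\log(1/\epsilon)\log^2p)$, so $Q\le2^{p^2}$ for large $C_0$.

> **Algorithm 2: Sort-and-Probe**
>
> 1. Normalize $X$ as in Section 3.1. Insert the basis into an empty list $S$.
> 2. For $p^3$ rounds:
>    - Draw $Q$ independent vectors from $\mathrm{Probe}(S)$. Call $\mathrm{Opt}$ on each, and let $Y$ be the set of answers.
>    - Make the following pass $p^2+1$ times, stopping early if $Y$ is empty. Draw $p^9$ independent uniform points of $Y$ and insert them into $S$. Thin them in the order in which they appear in $S$. Delete from $Y$ every point covered by the thinned list.
> 3. Output the first entry of $S$.

The list never has more than $D+p^{12}(p^2+1)\le p^{15}$ entries.

### 5.4 Analysis

**Theorem 6.** *For every compact $X\subset\mathbb R^d$ and every $w$, Algorithm 2 outputs a $2\epsilon$-optimal action with probability at least $1-2^{-p/2}$. It makes at most $p^{16}$ comparisons. Its number of oracle calls and its running time are at most*

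$$(1/\epsilon)^{O(\log^2p)},\qquad\text{where }p=O(d\log(1/\epsilon)).$$

*Proof.* If the list never receives an $\epsilon$-optimal action, the answers to the faithful probes produce a sequence of differences that violates Lemma 2. Appendix A.4 gives the argument. ∎

Running the algorithm with $\epsilon/2$ gives the bounds stated in the introduction.

### 5.5 Noisy Preferences with an Unknown Link

Suppose that, given the past, each comparison names the cheaper action with probability $\psi(|t(x)-t(y)|)$. The link $\psi$ is unknown. We assume only that $\psi(v)\ge\frac12+\lambda v$ on $(0,1]$ for a known $\lambda>0$.

**Corollary 7.** *In this model, a $2\epsilon$-optimal action can be found with probability at least $0.99$ using $\mathrm{poly}(p)/(\lambda\epsilon)^2$ comparisons and $(1/\epsilon)^{O(\log^2p)}$ oracle calls.*

*Proof.* Let $\delta=\epsilon p^{-32}$. Replace each comparison by the majority of $O((\lambda\delta)^{-2}\log p)$ repetitions. By Hoeffding's inequality and a union bound, all of the at most $p^{16}$ resulting answers have tolerance $\delta$ with probability at least $0.999$. Theorem 6 then applies. ∎

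## 6 A Quasi-Polynomial Lower Bound

### 6.1 Design Intuitions

We show that guessing the staircase is essentially unavoidable. The hard action set consists of public *decoys* and one hidden action. The decoy costs occupy $2k$ geometric scales, grouped in pairs. In each pair of scales, the costs jump at one of $2^h$ secret positions. The order of the decoys does not reveal these positions.

The hidden action checks the binary searches for the $k$ jumps, using the mistake trees for thresholds [13]. A cost vector can prefer it to all decoys only by predicting three quarters of the $kh$ search steps correctly. We can take $k=\Theta(\log\frac1\epsilon)$ and $h=\Theta(\log d)$.

### 6.2 An Instance with Integer Coordinates

Fix $k\ge2$ and $h\ge1$, and put $q=2^h$ and $N=kh$. Take $k$ complete binary trees of depth $h$, each with leaves $0,\dots,q-1$ from left to right. For an internal node $u$, let $\rho(u)\in[q-1]$ be the smallest leaf in its right subtree. Distinct nodes of a tree have distinct values of $\rho$.

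An *arc* is a triple $\nu=(j,u,b)$: the left ($b=0$) or right ($b=1$) edge below node $u$ of tree $j$. Its *scale* is $L(\nu)=2(j-1)+b$.

A *secret* $a=(a_1,\dots,a_k)$ selects one leaf in each tree, and we also view it as an $N$-bit string. Let $\Gamma(a)$ be the set of $N$ arcs on the paths to these leaves. Define

$$\omega_a(j,u,1)=q+\rho(u)+17q\cdot\mathbb 1[\rho(u)>a_j],\qquad\omega_a(j,u,0)=20q-\omega_a(j,u,1).$$

The space has basis vectors $e_*$ and $e_{\nu,i}$, for every arc $\nu$ and $0\le i\le L(\nu)$. Its dimension is $n_0\le4k^2q$. The cost vector $v_a$ is given by

$$v_a(e_*)=20q,\qquad v_a(e_{\nu,i})=20^i\,\omega_a(\nu).$$

The decoy set $\mathcal D$ consists of $0$ and all vectors of the three forms

$$8N\big(e_{(j,u,0),0}+e_{(j,u,1),0}-e_*\big),\qquad8N\big(20e_{\nu,i-1}-e_{\nu,i}\big),\qquad8Ne_{\nu,L(\nu)},\tag{3}$$

where $1\le i\le L(\nu)$ in the second form. The hidden action is

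$$z_a=8\sum_{\nu\in\Gamma(a)}e_{\nu,0}-Ne_*.$$

**Lemma 8.**

1. *The order of $\mathcal D$ under $v_a$, including ties, does not depend on $a$.*
2. *Every decoy has cost in $[0,\,8Nq\cdot400^k]$, and $v_a(z_a)<-4Nq$.*
3. *For every $\mu\in\mathbb R^{n_0}$, at most an $e^{-N/8}$ fraction of the secrets satisfy $\mu(z_a)<\min_{\mathcal D}\mu$.*

The proof is in Appendix A.5.

### 6.3 Moving to the Boolean Cube

The entries of the decoys and hidden actions are integers of absolute value at most $G=160N$. Let $H=G+5GN$. Replace each coordinate $c$ by a row of $2H$ bits. For a Boolean array $x$, define $\pi(x)_c$ as the number of ones in row $c$, minus $H$. The Boolean decoys are

$$\widetilde{\mathcal D}=\{x:\pi(x)\in\mathcal D\}.$$

Row $c$ of the Boolean hidden action $\tilde z_a$ consists of $5G$ copies of $a$, then $5G$ copies of its complement, then $G+(z_a)_c$ ones and $G-(z_a)_c$ zeros. Thus $\pi(\tilde z_a)=z_a$.

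Let $w_a$ give weight $(v_a)_c$ to every bit of row $c$. Then $w_a(x)$ equals $v_a(\pi(x))$ plus a constant. The instance is

$$X_a=\widetilde{\mathcal D}\cup\{\tilde z_a\},\quad\text{with cost }w_a.$$

Its dimension is $2Hn_0\le7680\,k^4h^22^h$, and its weights are positive integers bounded by $400^kq$.

The learner can now send the oracle a vector that is not constant on rows. The next lemma shows that this gains little.

**Lemma 9.** *For every $\theta$, the fraction of secrets with $\theta(\tilde z_a)<\min_{\widetilde{\mathcal D}}\theta$ is at most $e^{-N/8}+n_02^{-N}$.*

The proof is in Appendix A.6.

### 6.4 Query Complexity

In this subsection, a *query* is an optimization call, an exact comparison, a membership test or a uniform sample from $X$. A comparison that names a point outside $X$ returns an error.

**Theorem 10.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$ and all $2^{-d^{1/5}}\le\epsilon\le10^{-6}$. Any randomized algorithm that outputs an $\epsilon$-optimal action with probability at least $1/2$ on every instance with $X\subseteq\{0,1\}^d$ makes at least $(1/\epsilon)^{c\log d}$ queries in the worst case.*

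**Corollary 11.** *Let $1\le B\le2^{d^{1/5}}$. Consider exact minimization over $X\subseteq\{0,1\}^d$ with integer weights in $[-B,B]$. It can be done with $\mathrm{poly}(d)$ comparisons and $(dB)^{O(\log^2d)}$ oracle calls and time. It requires $(dB)^{\Omega(\log d)}$ queries, and $d^{\Omega(\log d)}$ queries are required already for $w\in\{0,1\}^d$.*

Both statements are proved in Appendix A.7.

## 7 Related Works

The closest work is that of Cohen-Addad et al. [7]. Besides the general query bounds described in Section 1, they give polynomial-time comparison algorithms for particular families, including matroid bases, matroid intersection, shortest paths and unweighted minimum cuts. They also obtain time $(nB)^{O(\log B)}$ for weighted minimum cuts in degree-regular graphs on $n$ vertices. Their comparison bounds are much smaller polynomials than ours. Our improvement concerns computation on general action sets. Our oracle must accept weights of both signs, so Theorem 6 does not cover minimum cuts. Barat et al. [4] study a different ordinal model, in which one compares optimal solutions of packing programs.

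Dueling bandits [16] provide the statistical version of the problem. Algorithms for linear utilities, such as that of [15], typically assume a known link, so that win frequencies reveal cost differences. Comparison methods on continuous domains [10] rely on comparing intermediate points. Neither source of information is available in our model.

Several of our ingredients come from earlier work. Sorting a sample and discarding what it explains follows [7, 12], and is related to Clarkson's algorithm [6]. Geometric rounding is standard in approximation schemes, and dyadic noise comes from [5, 9]. Obtaining optimism from a Gaussian perturbation of least squares is the principle of linear Thompson sampling [2]. Our bound on the number of rounds is an eluder-type argument [14], applied to differences of neighboring actions. Hiding candidates just outside a public convex hull resembles the hiding sets of [11].

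## 8 Conclusion

A linear optimization oracle lets one optimize from comparisons over any compact action set in quasi-polynomial time, with polynomially many comparisons. A quasi-polynomial number of queries is also necessary, even for 0/1 weights. The two bounds do not match exactly: the best exponent of $1/\epsilon$ lies between order $\log d$ and order $\log^2d$, and we leave its value open.

## A Proofs

### A.1 Proof of Lemma 2

The matrix determinant lemma gives $\det W_{k+1}\ge\epsilon^{2D}(1+\alpha)^k$. Each $\|\Delta_a\|^2$ is at most $16D$, so $\operatorname{tr}W_{k+1}\le D(\epsilon^2+16k)$. The AM–GM inequality then gives $\det W_{k+1}\le(\epsilon^2+16k)^D$. Using $\ln(1+\alpha)\ge\alpha/2$ and $k\le p^6$, we obtain

$$k\alpha\le2D\ln(17p^6/\epsilon^2)\le18D\log(1/\epsilon)\ln p\le p\ln p<p^2.\qquad∎$$

### A.2 Proof of Theorem 4

Write $t_i=t(x_i)$. We use three facts about the dyadic intervals inside $(0,m]$:

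- They have at most $\ell$ different lengths, and intervals of equal length are disjoint.
- Each prefix $(0,i]$ is a disjoint union of at most $\ell$ of them.
- Each interval $(a,b]$ with integer endpoints is a disjoint union of at most $2\ell$ of them.

**1. The correct staircase.** Let $\bar t_i=\max_{j\le i}t_j\in(\epsilon,1]$. By (1), $0\le\bar t_i-t_i\le m\delta$. Let $\beta_i$ be the least integer with $\epsilon(1+\eta)^{\beta_i}\ge\bar t_i$. Then $1\le\beta_1\le\dots\le\beta_m\le J$.

If $n_j=|\{i:\beta_i<j\}|$ for every $j\in[J]$, then Algorithm 1 sets $s_i=\epsilon(1+\eta)^{\beta_i}$. This has probability $(m+1)^{-J}\ge2^{-J\ell}$, and we condition on it.

**2. The rounding error.** Let $r_i=1-t_i/s_i$, and split it as

$$r_i=r'_i+r''_i,\qquad r'_i=1-\bar t_i/s_i,\qquad r''_i=(\bar t_i-t_i)/s_i.$$

We have $r'_i\in[0,\eta]$. The sequence $r'$ can increase only at $i=1$ or where $s$ increases, so it increases at most $J$ times. It starts from $r'_0=0$ and stays nonnegative, so $\mathrm{TV}(r')\le2J\eta$.

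Also $0\le r''_i\le m\delta/\epsilon\le p^{-17}$, which gives $\mathrm{TV}(r'')\le p^{-2}\le\eta$. Therefore $r_i\in[0,2\eta]\subseteq[0,\frac14]$ and $\mathrm{TV}(r)\le3J\eta$. It follows that

$$t_i\le s_i\le\tfrac43t_i\tag{4}$$

and

$$\|Ar\|^2\le\|Ar\|_\infty\|Ar\|_1\le2\eta\cdot\ell\,\mathrm{TV}(r)\le6J\ell\eta^2\le10J\ell\sigma^2.\tag{5}$$

**3. The least-squares solution.** Define the linear map $M$ by $M\theta=A\big(\theta(x_i)/s_i\big)_{i\in[m]}$. It is injective, because $A$ is injective and $S$ contains a basis. Let $M^+$ be its pseudoinverse. Then $P=MM^+$ is an orthogonal projection of rank $D$.

Algorithm 1 returns $\theta=M^+(A\mathbf 1+\sigma g)$, while $Mt=A\mathbf 1-Ar$. Hence

$$u:=\theta-t=\sigma M^+\xi,\qquad\text{where }\xi=g+Ar/\sigma.$$

Put $f_i=u(x_i)/s_i$, so that $Af=\sigma P\xi$. Both $u$ and $f$ are linear functions of $\xi$. Let $\mathcal E$ be the set of vectors $\xi$ for which

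$$\|f\|_\infty\le\tfrac14,\qquad\|P\xi\|^2\le4D,\qquad u(x^*)\le0.\tag{6}$$

**4. The probability of $\mathcal E$.** Suppose first that $\xi$ is a standard Gaussian vector. Each $f_i$ is a sum of at most $\ell$ distinct coordinates of $\sigma P\xi$. It is therefore a centered Gaussian with variance at most $\sigma^2\ell=1/(100\ell)$. The first condition in (6) fails with probability at most $2m\,e^{-100\ell/32}\le\frac14$. The second fails with probability at most $\frac14$, by Markov's inequality.

These two conditions are invariant under $\xi\mapsto-\xi$, whereas $u(x^*)$ changes sign. So $\Pr[g\in\mathcal E]\ge\frac14$.

For a fixed vector $v$, the density of $g$ relative to the law of $g+v$ has second moment $e^{\|v\|^2}$ under that law. By Cauchy–Schwarz,

$$\Pr[g\in\mathcal E]^2\le e^{\|v\|^2}\Pr[g+v\in\mathcal E].$$

Take $v=Ar/\sigma$ and use (5). This gives $\Pr[\xi\in\mathcal E]\ge e^{-10J\ell}/16$. Together with Step 1, the probability is at least $2^{-J\ell}e^{-10J\ell}/16\ge e^{-12J\ell}$.

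**5. Faithfulness on $\mathcal E$.** By (4) and (6), $|u(x_i)|\le s_i/4\le t_i/3$, which is (F1). Also $\theta(x^*)=u(x^*)\le0$, which is (F3).

For (F2), fix $i_0\le\dots\le i_k=i$. For a sequence $y\in\mathbb R^m$, let

$$V(y)=\Big(\sum_{a=1}^k(y_{i_a}-y_{i_{a-1}})^2\Big)^{1/2}.$$

This is a seminorm, and $\theta(x_j)=t_j+s_jf_j$. By (1), the total decrease of $t_1,\dots,t_i$ is at most $m\delta$. Hence $V\big((t_j)_j\big)\le t_i+2m\delta\le2t_i$.

The intervals $(i_{a-1},i_a]$ are disjoint. Splitting each into at most $2\ell$ dyadic intervals and applying Cauchy–Schwarz gives

$$V(f)^2\le2\ell\|Af\|^2\le8\ell\sigma^2D\le D/4.$$

Finally, $s_bf_b-s_af_a=(s_b-s_a)f_a+s_b(f_b-f_a)$, and $s$ is positive and nondecreasing. Thus

$$V\big((s_jf_j)_j\big)\le s_i/4+s_i\sqrt D/2\le\sqrt D\,t_i,$$

where the last step uses (4). The two bounds add up to at most $3\sqrt D\,t_i$, which is (F2). ∎

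### A.3 Proof of Lemma 5

Consecutive kept entries satisfy $\|c_{i+1}-c_i\|^2_{W_i(C)^{-1}}>p^{-4}$. If more than $p^6$ entries were kept, the first $p^6$ differences would contradict Lemma 2 with $\alpha=p^{-4}$.

There are at most $p^6|Y|^{p^6}\le2^{2p^8}$ nonempty lists of at most $p^6$ points of $Y$. A fixed list that covers less than half of $Y$ covers the whole sample with probability at most $2^{-p^9}$. So, except with probability $2^{2p^8-p^9}\le2^{-p}$, every such list that covers the sample also covers at least half of $Y$. Thinning any ordering of the sample produces a list of at most $p^6$ points that covers the sample. ∎

### A.4 Proof of Theorem 6

There are at most $p^{15}$ insertions, each using at most $\ell\le p$ comparisons. There are $p^3Q+\mathrm{poly}(d)$ oracle calls. Each probe, each thinning and each coverage check takes $\mathrm{poly}(p)$ operations. The resource bounds follow from $\log Q=O(\log(1/\epsilon)\log^2p)$.

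**1. The good event.** Consider the event that both of the following hold:

- Every round that starts with all gaps in $S$ above $\epsilon$ draws a faithful probe.
- Every pass deletes at least half of $Y$.

Given the past, the first condition fails in a round with probability at most $e^{-p}$, by Theorem 4 and the choice of $Q$. The second fails in a pass with probability at most $2^{-p}$, by Lemma 5. The total failure probability is at most $3p^52^{-p}\le2^{-p/2}$. We work on the good event. Since $|Y|\le2^{p^2}$ at the start of a round, $Y$ is empty at its end.

If the final list contains an $\epsilon$-optimal entry, then (1) shows that its first entry has gap at most $\epsilon+p^{15}\delta\le2\epsilon$. Suppose, for a contradiction, that all its entries have gap above $\epsilon$.

For each round $j$, choose a faithful probe $\theta_j$ and let $y_j$ be the oracle's answer to it. By (F3),

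$$\theta_j(y_j)\le0.\tag{7}$$

The point $y_j$ was deleted from $Y$, so it has a proxy in some thinned list of round $j$. Call this proxy $\hat y_j$.

**2. Later probes treat an answer like its proxy.** Let $i<j$, and let $W$ be the matrix in (2) that certifies $\hat y_i$ as a proxy for $y_i$. The corresponding thinned list is a subsequence of the list on which $\theta_j$ is faithful. By (F2) and $\|\theta_j\|^2\le2D$,

$$\|\theta_j\|_W^2\le2D\epsilon^2+9D\,t(\hat y_i)^2\le11D\,t(\hat y_i)^2.$$

Cauchy–Schwarz and $p\ge11D$ give

$$|\theta_j(y_i)-\theta_j(\hat y_i)|\le p^{-2}\sqrt{11D}\,t(\hat y_i)\le p^{-3/2}\,t(\hat y_i).\tag{8}$$

**3. Many rounds at one scale.** The values $t(\hat y_j)$ lie in $(\epsilon,1]$. By the pigeonhole principle, there are a number $\tau>\epsilon$ and a set $\mathcal J$ of at least $p^3/(2\log(1/\epsilon))$ rounds such that $t(\hat y_j)\in(\tau/2,\tau]$ for all $j\in\mathcal J$. For $i<j$ in $\mathcal J$, (F1) and (8) give

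$$\theta_j(y_i)\ge\tau/3-p^{-3/2}\tau\ge\tau/4.\tag{9}$$

Arrange $\mathcal J$ according to the positions of the proxies in the final list. Consider the $|\mathcal J|-1$ pairs of neighbors in this arrangement, and call the later round of a pair its *birth*. Each round is the birth of at most two pairs. We can therefore select $k\ge|\mathcal J|/3$ pairs with distinct births. Number them by increasing birth, and let $\Delta_a$ be the difference of the two answers in pair $a$.

**4. Each difference is new.** Let pair $a$ have birth $j$. By (7) and (9),

$$|\theta_j(\Delta_a)|\ge\tau/4.$$

Each pair $b<a$ consists of two rounds earlier than $j$. These remain neighbors when the arrangement is restricted to $\{i\in\mathcal J:i<j\}$. Apply (F2) to the proxies in this restricted arrangement, and use (8) to replace the proxies by the answers. There are at most $p^3$ pairs, so

$$\Big(\sum_{b<a}\theta_j(\Delta_b)^2\Big)^{1/2}\le3\sqrt D\,\tau+\sqrt{p^3}\cdot2p^{-3/2}\tau\le5\sqrt D\,\tau.$$

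With $W_a$ as in Lemma 2, we get $\|\theta_j\|_{W_a}^2\le2D\epsilon^2+25D\tau^2\le27D\tau^2$. Hence

$$\|\Delta_a\|^2_{W_a^{-1}}\ge\frac{\theta_j(\Delta_a)^2}{\|\theta_j\|^2_{W_a}}\ge\frac1{432D}.$$

Since $k\le p^3$, Lemma 2 gives $k/(432D)<p^2$. On the other hand, for $C_0\ge2592$,

$$\frac k{432D}\ge\frac{p^3}{2592\,D\log(1/\epsilon)}\ge p^2.$$

This is a contradiction. ∎

### A.5 Proof of Lemma 8

**Part 1.** The zero decoy and the first two forms in (3) have cost 0 for every $a$. Every $\omega_a(\nu)$ lies in $(q,20q)$. So the decoy $8Ne_{\nu,L(\nu)}$ has cost in

$$\big(8Nq\cdot20^{L(\nu)},\ 8Nq\cdot20^{L(\nu)+1}\big).$$

These intervals are positive and disjoint, so decoys of different scales are ordered by scale. Arcs of equal scale have the same $j$ and $b$. Among them, $\omega_a$ is strictly increasing in $\rho(u)$ if $b=1$ and strictly decreasing if $b=0$, whatever $a$ is.

**Part 2.** The bound on the decoys follows from $L(\nu)\le2k-1$.

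Let $u$ lie on the path to $a_j$. If the path turns right at $u$, then $\rho(u)\le a_j$ and $\omega_a(j,u,1)=q+\rho(u)<2q$. If it turns left, then $\rho(u)>a_j$ and $\omega_a(j,u,0)=2q-\rho(u)<2q$. Hence $v_a(z_a)<16Nq-20Nq=-4Nq$.

**Part 3.** Write $\min_{\mathcal D}\mu=-8N\zeta$. Then $\zeta\ge0$, because $0\in\mathcal D$. Let $\mu_*=\mu(e_*)$ and $\mu_{\nu,i}=\mu(e_{\nu,i})$. The three forms in (3) give

$$\mu_{(j,u,0),0}+\mu_{(j,u,1),0}\ge\mu_*-\zeta,\qquad20\mu_{\nu,i-1}\ge\mu_{\nu,i}-\zeta,\qquad\mu_{\nu,L(\nu)}\ge-\zeta.$$

By downward induction on $i$, the last two inequalities imply $\mu_{\nu,0}\ge-\zeta$ for every arc.

At each node, mark the arc with the larger value of $\mu_{\nu,0}$, breaking ties to the left. A marked arc satisfies $\mu_{\nu,0}\ge\frac12\max(\mu_*,0)-\zeta$. If $\Gamma(a)$ contains at least $N/4$ marked arcs, then

$$\mu(z_a)\ge8\cdot\frac N4\cdot\frac{\max(\mu_*,0)}2-8N\zeta-N\mu_*\ge-8N\zeta=\min_{\mathcal D}\mu.$$

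For a uniform secret, each step takes the marked arc with probability $1/2$, given the earlier steps. The number of marked arcs in $\Gamma(a)$ is therefore binomial with parameters $N$ and $1/2$. By Hoeffding's inequality, it is below $N/4$ with probability at most $e^{-N/8}$. ∎

### A.6 Proof of Lemma 9

Fix a row $c$, and sort the entries of $\theta$ in that row as $\theta_{(1)}\le\dots\le\theta_{(2H)}$. Let $I_c$ be the set of the first $H$ positions in this order, and put

$$\phi_c=\sum_{i\in I_c}\theta_i,\qquad\mu_c=\theta_{(H)},\qquad\gamma_c=\theta_{(H+G)}-\theta_{(H-G)}.$$

Identify a Boolean row with its set $R$ of ones. If $|R|=H+y$, then

$$\sum_{i\in R}\theta_i=\phi_c+\mu_cy+\sum_{i\in R\triangle I_c}|\theta_i-\mu_c|.\tag{10}$$

**1. Decoys.** Let $|y|\le G$, and let $R$ consist of the first $H+y$ positions. The last sum in (10) then has at most $G$ terms, each at most $\gamma_c$. Every decoy in $\mathcal D$ has a preimage whose rows are all of this form. Therefore

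$$\min_{\widetilde{\mathcal D}}\theta\le\sum_c(\phi_c+G\gamma_c)+\min_{\mathcal D}\mu.\tag{11}$$

**2. Hidden actions.** Let $R$ be row $c$ of $\tilde z_a$, and suppose that $|R\triangle I_c|\ge5G$. The sizes of $R\setminus I_c$ and $I_c\setminus R$ differ by at most $G$, so both are at least $2G$. Thus at least $G$ positions of $R\setminus I_c$ have rank above $H+G$, and at least $G$ positions of $I_c\setminus R$ have rank at most $H-G$. The last sum in (10) is then at least $G\gamma_c$. If this holds in every row,

$$\theta(\tilde z_a)\ge\sum_c(\phi_c+G\gamma_c)+\mu(z_a).\tag{12}$$

**3. Exceptions.** In any fixed row, the hidden actions of two different secrets differ in at least $10G$ positions. So for each $c$, at most one secret has $|R\triangle I_c|<5G$. Hence (12) holds for all but at most $n_0$ secrets.

For the remaining secrets, (11) and (12) show that $\theta(\tilde z_a)<\min_{\widetilde{\mathcal D}}\theta$ implies $\mu(z_a)<\min_{\mathcal D}\mu$. Part 3 of Lemma 8 completes the proof. ∎

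### A.7 Proofs of Theorem 10 and Corollary 11

**1. Finding the hidden action.** Since $k\ge2$, we have $n_02^{-N}\le4N^22^{-N/2}\le e^{-N/8}$ for large $N$. The fraction in Lemma 9 is thus at most $2e^{-N/8}$.

Define a reference environment with action set $\widetilde{\mathcal D}$, a fixed tie-breaking rule for optimization, and the common order from Part 1 of Lemma 8. On the instance $X_a$, let the optimization oracle give the reference answer unless $\tilde z_a$ is strictly better. Couple the sampling oracles so that they agree unless the sample from $X_a$ is $\tilde z_a$.

Draw $a$ uniformly, and consider an algorithm that makes at most $T$ queries. Run it with the same randomness on $X_a$ and in the reference environment, stopping the reference run if it attempts more than $T$ queries. The reference run is independent of $a$. Each of its queries would receive a different answer on $X_a$ with probability at most $2e^{-N/8}$:

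- For an optimization call, this is Lemma 9.
- A comparison or membership test differs only if it names $\tilde z_a$, which has probability at most $2\cdot2^{-N}$.
- A sample differs with probability at most $2^{-N}$, because $|\widetilde{\mathcal D}|\ge\binom{2H}H\ge2^N$.

The two runs agree until the first differing answer, and the reference output equals $\tilde z_a$ with probability at most $2^{-N}$. So the algorithm outputs $\tilde z_a$ with probability at most $2(T+1)e^{-N/8}$. Success probability $1/2$ requires

$$T\ge\tfrac14e^{kh/8}-1.\tag{13}$$

**2. Theorem 10.** By Part 2 of Lemma 8, $\tilde z_a$ is the unique optimum, and every decoy has gap above $1/(3\cdot400^k)$. Choose

$$k=\Big\lfloor\log_{400}\frac1{3\epsilon}\Big\rfloor,\qquad h=\Big\lfloor\frac{\log d}{10}\Big\rfloor.$$

Then $2\le k\le d^{1/5}$, and $\tilde z_a$ is the only $\epsilon$-optimal action. The dimension is at most $7680\,d^{9/10}\log^2d$, which is at most $d$ for large $d$. Pad the actions with zeros to reach dimension $d$. Since $kh=\Omega(\log(1/\epsilon)\log d)$, the theorem follows from (13). ∎

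**3. Corollary 11.** The costs have range at most $dB$, so every suboptimal action has gap at least $1/(dB)$. Theorem 6 with $\epsilon=1/(4dB)$ has $p=\mathrm{poly}(d)$ and gives the upper bound.

For the lower bound when $B>d$, take $h=\lfloor(\log d)/10\rfloor$ and $k=\lfloor\frac12\log_{400}B\rfloor$. The dimension is at most $d$, as above. The weights are at most $400^kq\le\sqrt B\,d^{1/10}\le B$. Inequality (13) gives $(dB)^{\Omega(\log d)}$.

For $B\le d$, take $k=h=\lfloor(\log d)/12\rfloor$, so that the weights are at most $800^h$. Replace each Boolean coordinate by $800^h$ copies, which are equal in every action. If the original coordinate had weight $v$, give weight 1 to $v$ of its copies and weight 0 to the others.

Costs are unchanged, and every query on the new instance can be simulated by at most one query on the old one. In particular, an optimization call is simulated by summing the entries of $\theta$ over the copies. The new dimension is at most $7680\,h^6\,1600^h\le2^{12h}\le d$ for large $d$, and we again pad with zeros. All weights are now 0 or 1. Inequality (13) gives $e^{\Omega(h^2)}=d^{\Omega(\log d)}$ queries, which is $(dB)^{\Omega(\log d)}$ since $B\le d$. ∎
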